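# A Reverse Cramér–Rao Inequality for Canonical Regression With Continuous Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uniform Cramér–Rao lower bound (UCRLB) limits the variance of estimators whose bias gradient has bounded norm. We prove a finite-sample converse for independent, scalar, continuous measurements from exponential families whose natural parameters are linear in the unknown vector. The gap to the bound is controlled by the largest leverage $\varepsilon$ of a measurement, with no further dependence on the design or on the number of parameters.**

**If the densities are log-concave and $\varepsilon<1/2$, an explicit penalized maximum likelihood (PML) estimator is exactly unbiased, and its covariance is at most $(1+C\varepsilon^2)/(1-2\varepsilon)$ times the inverse Fisher information, where $C$ is an absolute constant. Linear transformations of this estimator attain the Frobenius-norm and spectral-norm UCRLB at a given point within the same factor. For gamma measurements of shape at least one, and for every log-concave model with a single parameter, we may take $C=0$. Exponential measurements show that neither the factor $1/(1-2\varepsilon)$ nor the threshold $1/2$ can be improved. Without log-concavity, densities of bounded variation give a finite factor for all $\varepsilon<1/2$. If their Stein kernels are also square integrable, the factor is $1+O(\varepsilon)$ for small $\varepsilon$.**

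***Index Terms*—Bias gradient, Cramér–Rao lower bound, Fisher information, generalized linear models, leverage, log-concavity, penalized maximum likelihood.**

## I. Introduction

A lower bound on variance is a reliable design tool only if some estimator comes close to it. This is most in doubt when the number of unknowns is comparable to the number of measurements, which is also when regularization is most often used.

For regularized estimators, the relevant bound is the uniform Cramér–Rao lower bound (UCRLB) of Hero, Fessler, and Usman [1]. Eldar [2] extended it to vector parameters and proved that it is attained in the linear Gaussian model. For other models, she gave conditions under which penalized maximum likelihood (PML) attains it as the number $N$ of independent identically distributed (iid) measurements grows, with the number $m$ of parameters fixed. Her simulations with exponential measurements show a gap at small $N$, and she asked how PML performs when $N$ is finite.

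Related results leave this question open. Minimum variance unbiased estimators in exponential families are asymptotically efficient for fixed $m$ [3], and Firth's penalty removes the leading term of the bias [4]. Likelihood expansions with growing dimension require $m$, or an effective dimension, to be small relative to $N$ [5], [6]. When $m$ is proportional to $N$, exact asymptotics are available for particular estimators under random Gaussian designs, and they show departures from the classical variance formula [7], [8].

In this paper, we treat canonical regression models with continuous scalar measurements and an arbitrary fixed design. Let $\mathbf J$ be the Fisher information matrix. Let $\varepsilon$ be the largest leverage, that is, the largest fraction of the information in any direction that comes from one measurement. For log-concave densities and $\varepsilon<1/2$, we show that one unbiased PML estimator $\hat{\mathbf x}$ satisfies

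$$\mathbf J^{-1}\preceq \mathbf C_{\hat{\mathbf x}}\preceq \frac{1+C\varepsilon^2}{1-2\varepsilon}\,\mathbf J^{-1}\tag{1}$$

where $C$ is an absolute constant. The leverages sum to $m$, so $\varepsilon=m/N$ for a balanced design. Thus, (1) covers problems in which $m$ is proportional to $N$. Because (1) is a matrix inequality, it transfers to every version of the UCRLB.

The upper bound in (1) is a statement about the Fisher information for location of a sum of independent terms. For scalar sums, Johnson and Barron [9] and Artstein *et al.* [10] obtained rates of convergence under a Poincaré inequality, with constants that depend on the information or entropy of a summand. Bobkov, Chistyakov, and Götze [11] found the asymptotic expansion, and showed that three summands with densities of bounded variation have a sum with finite information. Multivariate bounds have been obtained after adding Gaussian noise [12], and for iid summands with full-dimensional densities [13], [14]. In regression, each summand is supported on a line and may have infinite information even along that line. To our knowledge, no bound of the form (1) was known. Its one-dimensional iid case gives the sharp bound $N/(N-2)$ on the information of a standardized sum of $N\ge3$ log-concave variables.

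Section II introduces the estimator and reduces the problem to an inequality for test functions. Section III proves this inequality, with the best constant, for gamma measurements. Section IV extends it to densities of bounded variation, and Section V sharpens the constant at small leverage. Section VI proves (1). Section VII shows that the exponential example of [2] is extremal.

Throughout, vectors and matrices are real and are written in boldface. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\mathbf w\|_2^2=E\|\mathbf w\|^2$ for a random vector or scalar. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is non-negative definite. For random variables, $U\le_{\rm cx}V$ means that $Ef(U)\le Ef(V)$ for all convex $f$.

## II. The Model and the Estimator

### A. Leverage

We observe independent real measurements $y_1,\dots,y_N$ with Lebesgue densities

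$$p_i(y;\mathbf x)=q_i(y)\exp\{y\,\mathbf h_i^T\mathbf x-\psi_i(\mathbf h_i^T\mathbf x)\}.\tag{2}$$

The known vectors $\mathbf h_i$ span $\mathbb R^m$. The parameter set $\mathcal X$, assumed nonempty, consists of all $\mathbf x$ for which each $\mathbf h_i^T\mathbf x$ is interior to the natural parameter interval of the $i$th family. We assume that each density (2) has bounded variation in $y$ for every $\mathbf x\in\mathcal X$. This holds when the $q_i$ are log-concave. Examples are Gaussian, truncated Gaussian, and truncated exponential measurements, and gamma measurements of shape at least one.

Fix $\mathbf x_0\in\mathcal X$, and let $\sigma_i^2$ be the variance of $y_i$ at $\mathbf x_0$. The Fisher information and the leverages at $\mathbf x_0$ are

$$\mathbf J=\sum_i\sigma_i^2\mathbf h_i\mathbf h_i^T,\qquad \varepsilon_i=\sigma_i^2\mathbf h_i^T\mathbf J^{-1}\mathbf h_i,\qquad \varepsilon=\max_i\varepsilon_i.$$

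We standardize by setting $z_i=(y_i-Ey_i)/\sigma_i$ and $\mathbf a_i=\sigma_i\mathbf J^{-1/2}\mathbf h_i$, and we put $\mathbf t=\sum_i\mathbf a_iz_i$. Then

$$\sum_i\mathbf a_i\mathbf a_i^T=\mathbf I,\qquad \|\mathbf a_i\|^2=\varepsilon_i.\tag{3}$$

An estimator with bias gradient matrix $\mathbf D$ at $\mathbf x_0$ has total variance at least

$$\mathcal C(\mathbf D)=\mathrm{Tr}\big((\mathbf I+\mathbf D)\mathbf J^{-1}(\mathbf I+\mathbf D)^T\big).$$

The UCRLB is the minimum of $\mathcal C(\mathbf D)$ under a bound on a weighted Frobenius or spectral norm of $\mathbf D$. For the constraint $\|\mathbf D\|^2\le\gamma<1$, the minimizer is $-\sqrt\gamma\,\mathbf I$ and the bound is $(1-\sqrt\gamma)^2\mathrm{Tr}(\mathbf J^{-1})$ [2].

### B. A Penalty That Removes the Bias

The sufficient statistic $\mathbf s=\sum_i\mathbf h_iy_i$ has a density of the form $p(\mathbf s;\mathbf x)=q(\mathbf s)\exp\{\mathbf x^T\mathbf s-\psi(\mathbf x)\}$. Our estimator is

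$$\hat{\mathbf x}=-\nabla q(\mathbf s)/q(\mathbf s).\tag{4}$$

Suppose that the $q_i$ are log-concave. By Prékopa's theorem, $q=e^{-W}$ for a closed convex function $W$. Choose the penalty

$$R(\mathbf x)=\log\sup_{\mathbf s}p(\mathbf s;\mathbf x)=W^*(\mathbf x)-\psi(\mathbf x)\tag{5}$$

where $W^*$ is the convex conjugate of $W$. The penalized log-likelihood is then

$$\log p(\mathbf s;\mathbf x)-R(\mathbf x)=\mathbf x^T\mathbf s-W(\mathbf s)-W^*(\mathbf x).$$

We use the right-hand side to define it on all of $\mathbb R^m$. By Fenchel's inequality, its maximizer is almost surely unique and equals $\nabla W(\mathbf s)=\hat{\mathbf x}$. Similarly, for $c>0$, the shrunken estimator $c\hat{\mathbf x}$ is the PML estimator with penalty $cW^*(\mathbf x/c)-\psi(\mathbf x)$.

The estimator itself is classical. It maximizes Barndorff-Nielsen's plausibility function for $\mathbf s$ [15], and its unbiasedness for sufficiently smooth $q$ is the Stein–Hudson identity [16]. Replacing the density in (5) by its Gaussian approximation gives Firth's penalty. Our contribution is the bound on its covariance.

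### C. Reduction to an Inequality for Test Functions

Suppose that

$$\|E\nabla\phi(\mathbf t)\|^2\le K\,E\phi(\mathbf t)^2\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^m).\tag{6}$$

By the Riesz representation theorem, there is a vector function $\boldsymbol\rho(\mathbf t)$ such that $E\nabla\phi=E\{\boldsymbol\rho\phi\}$ and $E\{\boldsymbol\rho\boldsymbol\rho^T\}\preceq K\mathbf I$. The density $p_{\mathbf t}$ of $\mathbf t$ therefore has the integrable weak gradient $-\boldsymbol\rho p_{\mathbf t}$. It follows that $q$ has a locally integrable weak gradient, so that (4) is well defined. A change of variables gives

$$\hat{\mathbf x}-\mathbf x_0=\mathbf J^{-1/2}\boldsymbol\rho(\mathbf t).\tag{7}$$

Now take any $\mathbf x\in\mathcal X$. The sum of $m$ terms $\mathbf h_iy_i$ with linearly independent $\mathbf h_i$ has a density of bounded variation, and convolution with the remaining terms preserves this property. Hence the weak gradient of $p(\cdot\,;\mathbf x)$, which equals $(\mathbf x-\hat{\mathbf x})p(\cdot\,;\mathbf x)$, is integrable and has integral zero. Thus $\hat{\mathbf x}$ is unbiased at $\mathbf x$. Together with (7), this proves the following.

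*Theorem 1:* In the model (2), suppose that (6) holds at $\mathbf x_0$.

1. The estimator (4) is unbiased throughout $\mathcal X$, and $\mathbf C_{\hat{\mathbf x}}\preceq K\mathbf J^{-1}$ at $\mathbf x_0$.
2. For each fixed matrix $\mathbf D$, the estimator $(\mathbf I+\mathbf D)\hat{\mathbf x}$ has bias gradient $\mathbf D$ throughout $\mathcal X$, and total variance at most $K\mathcal C(\mathbf D)$ at $\mathbf x_0$. In particular, each UCRLB is attained at $\mathbf x_0$ within the factor $K$ by an estimator that obeys the bias constraint everywhere.

For the Frobenius norm, and for weighted norms, the minimizing $\mathbf D$ generally depends on $\mathbf x_0$. For the constraint $\|\mathbf D\|^2\le\gamma$, the single estimator $(1-\sqrt\gamma)\hat{\mathbf x}$ serves at all points where (6) holds.

Sections III–VI establish (6). The arguments use only (3) and the stated properties of the independent standardized variables $z_i$.

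## III. Gamma Measurements

We prove two inequalities by the same argument. The first settles the gamma model, and the second is needed for general densities.

*Lemma 1:* Let $\xi_i$ be independent gamma variables with shapes $\alpha_i>0$ and unit scale. Suppose that $\sum_i\alpha_i\mathbf g_i\mathbf g_i^T=\mathbf I$ and $\|\mathbf g_i\|^2\le\eta$ for all $i$.

1. If $\eta<1/2$, then $\sum_i\mathbf g_i\xi_i$ satisfies (6) with $K=1/(1-2\eta)$.
2. If $\eta<1$, then $\mathbf G=\sum_i\xi_i\mathbf g_i\mathbf g_i^T$ satisfies $E\mathbf G^{-1}\preceq\mathbf I/(1-\eta)$.

*Proof:* For a multi-index $\nu$, let $P_\nu=\prod_iL_{\nu_i}^{(\alpha_i-1)}(\xi_i)$, where $L_n^{(\alpha)}$ is the Laguerre polynomial. The $P_\nu$ are orthogonal, with squared norms $d_\nu=\prod_i(\alpha_i)_{\nu_i}/\nu_i!$, where $(\alpha)_n$ is the rising factorial. For $\nu_i\ge1$, write $\nu-i$ for $\nu$ with its $i$th entry reduced by one. Then

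$$\nu_id_\nu=(\alpha_i+\nu_i-1)d_{\nu-i}.\tag{8}$$

We use two standard identities [17], valid for $n\ge1$:

$$\xi L_{n-1}^{(\alpha)}=(n+\alpha-1)L_{n-1}^{(\alpha-1)}-nL_n^{(\alpha-1)},\tag{9}$$

$$\big(\xi^\alpha e^{-\xi}L_{n-1}^{(\alpha)}\big)'=n\,\xi^{\alpha-1}e^{-\xi}L_n^{(\alpha-1)}.\tag{10}$$

Let $\mathbf w$ be a bounded $\mathbb R^m$-valued function of the $\xi_i$, with coefficients $\mathbf w_\nu=E\{\mathbf wP_\nu\}/d_\nu$. Put $\delta_{\nu,i}=\mathbf g_i^T(\mathbf w_{\nu-i}-\mathbf w_\nu)$, and define non-negative numbers $c_k,r_k,e_k,\Delta_k$ by

$$c_k^2=\sum_{|\nu|=k}d_\nu\|\mathbf w_\nu\|^2,\qquad r_k^2=\sum_{|\nu|=k}\sum_i\nu_id_\nu(\mathbf g_i^T\mathbf w_\nu)^2,$$

$$e_k^2=c_k^2+r_k^2,\qquad \Delta_k^2=\sum_{|\nu|=k}\ \sum_{i:\nu_i\ge1}\nu_id_\nu\delta_{\nu,i}^2.$$

By (8) and the normalization of the $\mathbf g_i$,

$$\sum_{|\nu|=k}\ \sum_{i:\nu_i\ge1}\nu_id_\nu(\mathbf g_i^T\mathbf w_{\nu-i})^2=\sum_{|\mu|=k-1}\sum_i(\alpha_i+\mu_i)d_\mu(\mathbf g_i^T\mathbf w_\mu)^2=e_{k-1}^2.$$

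The triangle inequality therefore gives $e_{k-1}\le\Delta_k+r_k$. Since $r_k^2\le\eta kc_k^2$, we obtain

$$e_{k-1}\le\Delta_k+\sqrt{\frac{\eta k}{1+\eta k}}\;e_k.\tag{11}$$

Let

$$\pi_k=\prod_{j=1}^k\frac{\eta j}{1+\eta j}=\frac1\eta\int_0^1u^k(1-u)^{1/\eta-1}du.$$

For $\eta<1$, the sequence $\pi_k(1+\eta k)$ is bounded. Also, $c_k\to0$ by Bessel's inequality. Hence $\pi_ke_k^2\to0$, and iteration of (11) yields

$$\|E\mathbf w\|=e_0\le\sum_{k\ge1}\sqrt{\pi_{k-1}}\,\Delta_k.\tag{12}$$

Summing under the integral gives

$$\sum_{k\ge1}\pi_{k-1}=\frac1{1-\eta}\quad(\eta<1),\qquad \sum_{k\ge1}k\pi_{k-1}=\frac1{1-2\eta}\quad(\eta<\tfrac12).\tag{13}$$

It remains to bound the $\Delta_k$. For $\nu_i\ge1$, let $Q_{\nu,i}$ be $P_\nu$ with its $i$th factor replaced by $L_{\nu_i-1}^{(\alpha_i)}(\xi_i)$. By (8) and (9),

$$E\{\xi_iQ_{\nu,i}\,\mathbf g_i^T\mathbf w\}=\nu_id_\nu\delta_{\nu,i}.\tag{14}$$

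For the first claim, let $F$ and $\mathbf w$ be the values of $\phi$ and $\nabla\phi$ at $\sum_i\mathbf g_i\xi_i$. Then $\partial F/\partial\xi_i=\mathbf g_i^T\mathbf w$. Integrating (14) by parts with (10) shows that $\delta_{\nu,i}=-F_\nu$, where $F_\nu=E\{FP_\nu\}/d_\nu$. The boundary terms vanish because $\alpha_i>0$ and $F$ is bounded. Consequently,

$$\sum_{k\ge1}\Delta_k^2/k=\sum_{\nu\ne0}d_\nu F_\nu^2\le EF^2.$$

The claim follows from (12), (13), and the Cauchy–Schwarz inequality.

For the second claim, note that for fixed $i$ the $Q_{\nu,i}$ are orthogonal under the weight $\xi_i$, with squared norms $\nu_id_\nu$. Bessel's inequality and (14), summed over $i$, give $\sum_k\Delta_k^2\le E\{\mathbf w^T\mathbf G\mathbf w\}$. Therefore

$$\|E\mathbf w\|^2\le(1-\eta)^{-1}E\{\mathbf w^T\mathbf G\mathbf w\}.$$

Take $\mathbf w=(\mathbf G+\delta\mathbf I)^{-1}\mathbf u$, with $\|\mathbf u\|=1$ and $\delta>0$. Then $E\{\mathbf w^T\mathbf G\mathbf w\}\le E\{\mathbf u^T\mathbf w\}\le\|E\mathbf w\|$, so $E\{\mathbf u^T\mathbf w\}\le1/(1-\eta)$. Letting $\delta\downarrow0$ completes the proof. □

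For gamma measurements, $z_i=(\xi_i-\alpha_i)/\sqrt{\alpha_i}$. Inequality (6) is invariant under translation of $\mathbf t$, so Lemma 1 applies with $\mathbf g_i=\mathbf a_i/\sqrt{\alpha_i}$.

*Theorem 2:* Let the measurements be gamma distributed, with known shapes $\alpha_i\ge1$ and rates linear in $\mathbf x$. If $\eta=\max_i\varepsilon_i/\alpha_i<1/2$, then Theorem 1 holds with $K=1/(1-2\eta)$.

## IV. Densities of Bounded Variation

Suppose that the density of each $z_i$ has total variation at most $2B$. We write this density as a mixture of densities that have finite information for location.

Almost every superlevel set of the density is, up to a null set, a finite union of intervals. By the coarea formula, the number of these intervals has integral at most $B$ over all levels. Thus $z_i$ is a mixture of uniform variables on intervals whose random length $\ell$ satisfies $E(1/\ell)\le B$.

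Next, let $U$ be uniform on $[0,1]$, and let $Y$ be independent of $U$ with density $60y^3(1-y)^2$ on $[0,1]$. The density of $UY$ at $u$ is $60\int_u^1y^2(1-y)^2dy$, and its values at $u$ and $1-u$ sum to $2$. Hence an equal mixture of $UY$ and $1-UY$ is uniform on $[0,1]$. The Fisher information of $Y$ for location is

$$E\{3Y^{-2}+2(1-Y)^{-2}\}=45.$$

Apply this decomposition independently to each $z_i$, and condition on the interval, on $U$, and on the choice of reflection. Each $z_i$ is then a translate of $\pm\ell UY$. Its location score $\zeta_i$ has mean zero and variance $1/\omega_i$, where $\omega_i=(\ell U)^2/45$.

Put $\mathbf G=\sum_i\omega_i\mathbf a_i\mathbf a_i^T$ and $F=\phi(\mathbf t)$. For a unit vector $\mathbf u$,

$$\mathbf u^T\nabla\phi(\mathbf t)=\sum_i\omega_i(\mathbf a_i^T\mathbf G^{-1}\mathbf u)\frac{\partial F}{\partial z_i}.$$

Conditional integration by parts replaces $\partial F/\partial z_i$ by $\zeta_iF$. The sum $\sum_i\omega_i(\mathbf a_i^T\mathbf G^{-1}\mathbf u)\zeta_i$ has conditional variance $\mathbf u^T\mathbf G^{-1}\mathbf u$. By the Cauchy–Schwarz inequality,

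$$(\mathbf u^TE\nabla\phi)^2\le E\{\mathbf u^T\mathbf G^{-1}\mathbf u\}\,EF^2.\tag{15}$$

The function $\mathbf u^T\mathbf G^{-1}\mathbf u$ is nonincreasing and convex in each $\omega_i$. Since $P(\ell U\le r)\le Br$, the variable $\omega_i$ is stochastically larger than $U^2/(45B^2)$.

Moreover, $U^2\le_{\rm cx}Z^2/3$ for a standard Gaussian $Z$. To see this, subtract the distribution function of $U$ from that of $|Z|/\sqrt3$. The difference is concave on $[0,1]$, starts at zero with positive slope, and is negative on $[1,\infty)$. It thus changes sign once, from positive to negative. The squares have equal means, so the single-crossing criterion for convex order applies [18, Sec. 3.A].

Replacing the weights one at a time gives

$$E\{\mathbf u^T\mathbf G^{-1}\mathbf u\}\le135B^2\,E\Big\{\mathbf u^T\Big(\sum_iZ_i^2\mathbf a_i\mathbf a_i^T\Big)^{-1}\mathbf u\Big\}\le\frac{135B^2}{1-2\varepsilon}.$$

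The last step is the second part of Lemma 1, with $\alpha_i=1/2$, $\mathbf g_i=\sqrt2\,\mathbf a_i$, and $\eta=2\varepsilon$. Substitution in (15) proves the next result.

*Theorem 3:* Suppose that each standardized density has total variation at most $2B$, and that $\varepsilon<1/2$. Then (6) and Theorem 1 hold with $K=135B^2/(1-2\varepsilon)$.

## V. Small Leverage

We now reduce the constant to $1+O(\varepsilon)$. A *Stein kernel* of a standardized variable $z$ is a function $\tau$ such that

$$E\{zf(z)\}=E\{\tau(z)f'(z)\}\tag{16}$$

for all smooth $f$ with bounded derivative. If $z$ has a density $p$ that is positive on an interval and zero elsewhere, then $\tau(z)=p(z)^{-1}\int_z^\infty up(u)\,du$; see [12]. Taking $f(z)=z$ shows that $E\tau=1$. In this section, we assume that each $z_i$ has a Stein kernel $\tau_i$ with $\mathrm{var}(\tau_i)\le v$.

### A. A Recursion Over Interaction Orders

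Let $F=\phi(\mathbf t)$ and $\mathbf w=\nabla\phi(\mathbf t)$. Consider their orthogonal Hoeffding decompositions [19],

$$F=\sum_AF_A,\qquad \mathbf w=\sum_A\mathbf w_A,\qquad A\subseteq\{1,\dots,N\}.$$

The component indexed by $A$ depends only on $(z_i)_{i\in A}$ and has mean zero in each of these variables. Put

$$f_k^2=\sum_{|A|=k}\|F_A\|_2^2,\qquad w_k^2=\sum_{|A|=k}\|\mathbf w_A\|_2^2.$$

Write $E_i$ for integration over $z_i$ alone. By (16), $E_i\{z_iF\}=E_i\{\tau_i\mathbf a_i^T\mathbf w\}$. For $i\notin A$, the component of this identity indexed by $A$ is

$$E_i\{z_iF_{A\cup\{i\}}\}=\mathbf a_i^T\mathbf w_A+E_i\{(\tau_i-1)\mathbf a_i^T\mathbf w_{A\cup\{i\}}\}.$$

It follows that

$$\|\mathbf a_i^T\mathbf w_A\|_2\le\|F_{A\cup\{i\}}\|_2+\sqrt{v\varepsilon}\,\|\mathbf w_{A\cup\{i\}}\|_2.$$

Take the Euclidean norm over all pairs $(A,i)$ with $|A|=k$ and $i\notin A$. On the left, use $\sum_{i\notin A}\mathbf a_i\mathbf a_i^T\succeq(1-k\varepsilon)\mathbf I$. On the right, each set of size $k+1$ occurs $k+1$ times. For $k\varepsilon<1$, we obtain

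$$w_k\le\sqrt{\frac{k+1}{1-k\varepsilon}}\,\big(f_{k+1}+\sqrt{v\varepsilon}\,w_{k+1}\big).\tag{17}$$

### B. Terminating the Recursion

Recursion (17) contracts for a number of steps proportional to $1/\varepsilon$. A crude bound on the last term is therefore enough. We obtain one by applying Theorem 3 to disjoint groups of measurements.

*Lemma 2:* If (3) holds and $\varepsilon\le1/289$, then the indices can be partitioned into more than $1/(578\varepsilon)$ groups $T$, each satisfying $\sum_{i\in T}\mathbf a_i\mathbf a_i^T\succeq144\varepsilon\mathbf I$.

The proof is given in Appendix A.

Fix one of these groups, and let $\boldsymbol\Sigma=\sum_{i\in T}\mathbf a_i\mathbf a_i^T$. The vectors $\boldsymbol\Sigma^{-1/2}\mathbf a_i$, $i\in T$, satisfy (3) with leverages at most $1/144$. Hold the variables outside $T$ fixed, and let $E_T$ denote integration over those in $T$. Theorem 3 gives

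$$144\varepsilon\|E_T\mathbf w\|^2\le\|\boldsymbol\Sigma^{1/2}E_T\mathbf w\|^2\le135B^2\cdot\frac{144}{142}\,E_TF^2.$$

Averaging over the other variables, we find that

$$\sum_{A:\,A\cap T=\emptyset}\|\mathbf w_A\|_2^2\le\frac{B^2}{\varepsilon}EF^2.$$

Put $\lambda=(1+v)\varepsilon$ and $L=\lfloor1/(600\lambda)\rfloor-1$, and assume that $L\ge3$. Lemma 2 supplies at least $L+1$ groups. A set of size $L$ misses at least one of any $L+1$ groups, so

$$w_L^2\le\frac{(L+1)B^2}{\varepsilon}EF^2\le\frac{B^2}{\varepsilon^2}EF^2.\tag{18}$$

Define $\mu_1=1$ and $\mu_{k+1}=\mu_k(k+1)v\varepsilon/(1-k\varepsilon)$. For $0\le k\le L$, we have $(k+1)v\varepsilon/(1-k\varepsilon)\le1/2$. Iterating (17) and then using (18) gives

$$\|E\mathbf w\|\le\sum_{k=1}^L\sqrt{\mu_k}\,f_k+2^{-L/2}w_L\le\bigg[\Big(\sum_{k=1}^L\mu_k\Big)^{1/2}+\frac{2^{-L/2}B}{\varepsilon}\bigg]\|F\|_2.\tag{19}$$

Here $\mu_2\le2v\varepsilon+4\lambda^2$ and $\mu_3\le7\lambda^2$, and the later terms decrease by at least a factor of two. Hence $\sum_k\mu_k\le1+2v\varepsilon+18\lambda^2$.

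If $\lambda\log(2+B+v)\le c_0$, then

$$\frac{2^{-L/2}B}{\varepsilon}\le\frac2\lambda\,2^{-1/(1200\lambda)}e^{2c_0/\lambda}.$$

For a sufficiently small absolute constant $c_0$, this is at most $\lambda^2$, and the assumption $L\ge3$ also holds. Squaring (19) gives the following theorem.

*Theorem 4:* There is an absolute constant $c_0>0$ with the following property. Suppose that each standardized density has total variation at most $2B$ and a Stein kernel of variance at most $v$. If $(1+v)\varepsilon\log(2+B+v)\le c_0$, then (6) and Theorem 1 hold with

$$K=1+2v\varepsilon+21(1+v)^2\varepsilon^2.$$

## VI. Log-Concave Measurements

For log-concave densities, $B$ and $v$ have universal bounds. Call a standardized density $e^{-V}$ *regular* if $V$ is smooth and $V''$ lies between two positive constants. Every standardized log-concave law is a weak limit of regular ones: convolve it with a narrow Gaussian, multiply by a wide Gaussian, and standardize again. For fixed $\mathbf a_i$, inequality (6) passes to weak limits. We may therefore assume regularity when proving it.

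*Lemma 3:* Let $\tau$ be the Stein kernel of a regular density, and let $\xi$ be exponential with mean one. Then $\tau(z)\le_{\rm cx}\xi$. In addition, for every continuous function $k\ge0$ on $[0,\infty)$,

$$E\{\tau'(z)^2k(\tau(z))\}\le E\int_0^{\tau(z)}k(u)\,du.\tag{20}$$

The proof is given in Appendix B.

Lemma 3 implies that $\mathrm{var}(\tau)\le1$, which is also the one-dimensional case of a theorem of Chen and Klartag [20]. A standardized log-concave density is unimodal and bounded by one [21, Lemma 5.5], so its total variation is at most $2$. We can thus take $B=v=1$.

Theorem 4 now gives $K=1+2\varepsilon+84\varepsilon^2$ when $\varepsilon\le\varepsilon_0=c_0/(2\log4)$. Theorem 3 gives $K=135/(1-2\varepsilon)$ when $\varepsilon_0<\varepsilon<1/2$. With $C=\max(84,134/\varepsilon_0^2)$, both values are at most $(1+C\varepsilon^2)/(1-2\varepsilon)$. This establishes the first assertion of our main result.

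*Theorem 5:* In the model (2), suppose that every $q_i$ is log-concave. At each $\mathbf x_0$ with $\varepsilon<1/2$, the PML estimator with penalty (5) satisfies the conclusions of Theorem 1 with

$$K=\frac{1+C\varepsilon^2}{1-2\varepsilon}$$

where $C$ is an absolute constant. If $m=1$, or if the measurements are gamma distributed with shapes at least one, the same holds with $C=0$.

The gamma case follows from Theorem 2, and the case $m=1$ is proved in Appendix C. The value of $C$ produced by the general argument is very large.

## VII. Example

Consider $m$ unknown rates $x_j>0$, each measured through $n\ge2$ independent exponential observations with sum $S_j$. For $m=1$, this is the example of [2]. Here $\mathbf J=n\,\mathrm{diag}(x_j^{-2})$ and $\varepsilon=1/n$. The penalty (5) is $\sum_j\log x_j$, up to a constant, and $\hat x_j=(n-1)/S_j$. This estimator is unbiased and has variance $x_j^2/(n-2)$, which is infinite for $n=2$.

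Let $\tilde{\mathbf x}$ be any estimator whose mean exists and is differentiable on $(0,\infty)^m$, with $\|\mathbf D(\mathbf x)\|^2\le\gamma<1$ everywhere. Put $c=1-\sqrt\gamma$. Fix $j$ and all rates except the $j$th, and let $M(r)$ be the mean of $\tilde x_j$ when that rate is $r$. The bias constraint implies that $M'(r)\ge c$.

For $A>0$, define the bounded statistic

$$T_A=\int_0^Ae^{-uS_j}du=\frac{1-e^{-AS_j}}{S_j}.$$

A change of measure gives, at the true parameter,

$$\begin{aligned}\mathrm{cov}(\tilde x_j,T_A)&=\int_0^A\Big(\frac{x_j}{x_j+u}\Big)^n\big(M(x_j+u)-M(x_j)\big)du\\&\ge c\int_0^A\Big(\frac{x_j}{x_j+u}\Big)^nu\,du=c\,\mathrm{cov}(\hat x_j,T_A).\end{aligned}$$

Both $T_A$ and $1/S_j-T_A$ decrease with $S_j$, so their covariance is non-negative. Therefore $\mathrm{cov}(\hat x_j,T_A)\ge(n-1)\mathrm{var}(T_A)$. By the Cauchy–Schwarz inequality,

$$\mathrm{var}(\tilde x_j)\ge c^2(n-1)^2\mathrm{var}(T_A).$$

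As $A\to\infty$, monotone convergence shows that the right-hand side tends to $c^2\mathrm{var}(\hat x_j)$. Summing over $j$ gives the exact tradeoff.

*Theorem 6:* In this model, suppose that an estimator satisfies $\|\mathbf D(\mathbf x)\|^2\le\gamma<1$ for all $\mathbf x\in(0,\infty)^m$. If $n\ge3$, then at every $\mathbf x$ its total variance is at least

$$\frac{(1-\sqrt\gamma)^2\,\mathrm{Tr}(\mathbf J^{-1})}{1-2\varepsilon}$$

and the PML estimator $(1-\sqrt\gamma)\hat{\mathbf x}$ attains this value. If $n=2$, so that $\varepsilon=1/2$, its total variance is infinite.

Thus, for every $m$, neither the factor $1/(1-2\varepsilon)$ nor the threshold $1/2$ can be improved as a bound in terms of $\varepsilon$ alone. For the sample sizes $10$, $20$, and $30$ used in [2], the unavoidable ratios to the UCRLB under a constraint imposed at all parameter values are $5/4$, $10/9$, and $15/14$. By Theorem 5, no iid log-concave model of the form (2) with one parameter has a larger ratio.

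## VIII. Conclusion

For canonical regression with log-concave scalar measurements and leverage below $1/2$, an explicit PML estimator followed by a linear transformation attains the UCRLB within a factor that depends only on the largest leverage. The factor $1/(1-2\varepsilon)$ is the exact worst case for exponential regression and for log-concave models with one parameter, in the sense that it is always valid there and is attained when $1/\varepsilon$ is an integer. For general log-concave models, we proved it up to the additional factor $1+C\varepsilon^2$.

We do not know whether $C=0$ is valid in general. The proofs also rely on continuous measurements and a canonical link, so they do not cover Poisson or binary data.

## Appendix A
## Proof of Lemma 2

We use the theorem of Marcus, Spielman, and Srivastava [22, Cor. 1.5]: if $\sum_i\mathbf u_i\mathbf u_i^T=\mathbf I$ and $\|\mathbf u_i\|^2\le\delta$, then the indices can be split into two sets such that each partial sum has norm at most $(1/\sqrt2+\sqrt\delta)^2$. The idea of applying it repeatedly comes from [23].

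Suppose that a group has sum $\boldsymbol\Sigma\succeq\varepsilon r^2\mathbf I$ with $r\ge12$. Apply the theorem to the vectors $\boldsymbol\Sigma^{-1/2}\mathbf a_i$ of that group, with $\delta=r^{-2}$. The upper bound on either part gives a lower bound on the other. Each part therefore has a sum that is at least

$$\Big(\frac12-\frac{\sqrt2}{r}-\frac1{r^2}\Big)\boldsymbol\Sigma\succeq\frac{\varepsilon(r-2)^2}{2}\mathbf I.$$

Set $r_0=\varepsilon^{-1/2}$ and $r_{j+1}=(r_j-2)/\sqrt2$. Then $r_j+5\ge2^{-j/2}(r_0+5)$. Choose $l\ge0$ with $2^l\le1/(289\varepsilon)<2^{l+1}$. For $j\le l$, we have $r_j\ge12$. After $l$ rounds of splitting, there are $2^l>1/(578\varepsilon)$ groups, each with sum at least $144\varepsilon\mathbf I$. □

## Appendix B
## Proof of Lemma 3

Let $p=e^{-V}$, with $0<\kappa_1\le V''\le\kappa_2$. We have

$$\tau(u)p(u)=\mathrm{cov}(z,1_{\{z>u\}}),\qquad p(u)=\mathrm{cov}(V'(z),1_{\{z>u\}}).$$

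Nondecreasing functions of $z$ have non-negative covariance, so $1/\kappa_2\le\tau\le1/\kappa_1$. Also, $\tau'=\tau V'-z$. Hence $\tau'$ and $\tau''$ grow at most polynomially, which justifies the integrations by parts here and in Appendix C.

*Proof of (20).* Differentiating the formula for $\tau'$ gives

$$\tau\tau''-z\tau'+\tau=\tau'^2+\tau^2V''\ge\tau'^2.\tag{21}$$

This is the one-dimensional form of the moment-measure identity in [20, Lemma 3.1]. Let $M(u)=u^{-1}\int_0^uk$. Multiply (21) by $M(\tau)\ge0$ and take expectations. By (16),

$$E\{(\tau\tau''-z\tau')M(\tau)\}=-E\{\tau\tau'^2M'(\tau)\}.$$

Therefore $E\{\tau M(\tau)\}\ge E\{\tau'^2(M(\tau)+\tau M'(\tau))\}$, which is (20).

*Proof of the convex order.* We first recall why conditioning a log-concave variable on an interval does not increase its variance. Direct differentiation gives

$$\frac{d}{da}\mathrm{var}(z\mid z>a)=\frac{p(a)}{P(z>a)}\Big(\mathrm{var}(z\mid z>a)-\big(E\{z\mid z>a\}-a\big)^2\Big).$$

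This is nonpositive, because the variance of a non-negative log-concave variable is at most its squared mean [24]. The same argument, applied to the truncated law, handles the upper endpoint.

Fix $h>0$, and let $(a,b)$ be a component of $\{\tau>h\}$. Let $P_0$ be its probability and $\bar z$ the conditional mean of $z$ on it. At a finite endpoint, $\tau=h$. At an infinite endpoint, the boundary terms below vanish. Since $(\tau p)'=-zp$,

$$\int_a^b\tau p=h\big[(z-\bar z)p\big]_a^b+P_0\,\mathrm{var}(z\mid a<z<b).$$

Since $V'$ is increasing,

$$\big[(z-\bar z)p\big]_a^b=P_0-\int_a^b(z-\bar z)V'p\le P_0.$$

Thus $\int_a^b(\tau-h)p\le P_0$. Summing over components shows that $\Gamma(h)=E(\tau-h)_+$ satisfies $\Gamma(h)\le P(\tau>h)$. Now $\Gamma'(h)=-P(\tau>h)$ almost everywhere and $\Gamma(0)=1$, so

$$\Gamma(h)\le e^{-h}=E(\xi-h)_+.$$

The variables $\tau$ and $\xi$ are non-negative and have equal means. Hence $\tau\le_{\rm cx}\xi$. □

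## Appendix C
## Proof of Theorem 5 for One Parameter

We may assume that the densities are regular and that all $a_i\ne0$. Since $\sum_ia_i^2=1$ and $\varepsilon<1/2$, there are at least three terms. Put

$$g_i=a_i^2\tau_i,\qquad G=\sum_ig_i,\qquad r=1/G,\qquad \mathcal Y=\sum_ia_i\tau_i\frac{\partial}{\partial z_i}.$$

Then $\mathcal Yt=G$, and (16) gives $E\{\mathcal Yf\}=E\{tf\}$. Taking $f=r\phi(t)$ yields

$$E\phi'(t)=E\{\phi(t)(tr-\mathcal Yr)\}.$$

Thus (6) holds with $K=E(tr-\mathcal Yr)^2$. Taking $f=tr^2$ gives $E\{t^2r^2\}=E\{Gr^2\}+2E\{tr\,\mathcal Yr\}$. Therefore

$$K=E\frac1G+E\frac{(\sum_ia_i^3\tau_i\tau_i')^2}{G^4}\le E\frac1G+\sum_iE\frac{a_i^4\tau_i\tau_i'^2}{G^3}$$

where the inequality is Cauchy–Schwarz.

Let $R_i=G-g_i$. Conditionally on the other variables, apply (20) with $k_i(u)=a_i^4u/(R_i+a_i^2u)^3$. Since $\int_0^{\tau_i}k_i=g_i^2/(2R_iG^2)$, we obtain

$$K\le E\Phi(g_1,\dots,g_N),\qquad \Phi=\frac1G+\sum_i\frac{g_i^2}{2R_iG^2}.$$

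The function $\Phi$ is convex in each $g_i$ separately. Indeed, the summands with index $j\ne i$ are log-convex in $g_i$, and

$$\frac{\partial^2}{\partial g_i^2}\Big(\frac1G+\frac{g_i^2}{2R_iG^2}\Big)=\frac{3R_i}{G^4}\ge0.$$

By Lemma 3, replacing the $\tau_i$ one at a time by independent unit exponentials $\xi_i$ cannot decrease $E\Phi$. For an exponential variable, $E\int_0^\xi k=Ek(\xi)$. With $\tilde G=\sum_ia_i^2\xi_i$, it follows that

$$K\le E\tilde G^{-1}+\sum_iE\{a_i^4\xi_i\tilde G^{-3}\}\le E\tilde G^{-1}+\varepsilon E\tilde G^{-2}.$$

Concavity of the logarithm gives $Ee^{-u\tilde G}=\prod_i(1+a_i^2u)^{-1}\le(1+\varepsilon u)^{-1/\varepsilon}$ for $u\ge0$. Consequently,

$$K\le\int_0^\infty(1+\varepsilon u)\,Ee^{-u\tilde G}du\le\int_0^\infty(1+\varepsilon u)^{1-1/\varepsilon}du=\frac1{1-2\varepsilon}.\qquad\square$$
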